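# Forcing Error Cancellation in Bregman Iteration for Polyhedral Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Bregman iteration minimizes a convex function $J(x)$ subject to $Ax=b$ by repeatedly calling a solver for $\min_x J(x)+\frac12\|Ax-f\|^2$. Yin and Osher observed that, for polyhedral $J$, some solvers with a fixed tolerance lead to machine precision, while another stalls at its tolerance. We show that the errors of every solver can be made to cancel. We add one term to the update of $f$, namely the normalized residual of a weighted average of the solver's outputs, and occasionally restart the average. If $J$ is polyhedral and the stationarity tolerance $\varepsilon$ is below a threshold that depends only on $J$ and $A$, the averages converge linearly to the exact solution set for every $b$ for which a solution exists. The errors may be adversarial, the penalty is fixed, and the solver's inputs stay bounded. No uniqueness, nondegeneracy or face identification is assumed. With parameters suited to $b$, the asymptotic contraction factor is $O(\varepsilon)$ per call. A lower bound shows that this order is optimal for deterministic black-box methods with bounded inputs and fewer calls than constraints. We give explicit constants for basis pursuit with a unique solution, and show that polyhedrality cannot be replaced by sharpness of the minimum.

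**Keywords** Bregman iteration · augmented Lagrangian method · error cancellation · noise shaping · polyhedral function

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n}\{J(x):Ax=b\},\tag{1}$$

where $A\in\mathbb R^{m\times n}$ and $J$ is a proper convex polyhedral function, possibly taking the value $+\infty$. Examples are basis pursuit, anisotropic total variation minimization and linear programming. Bregman iteration [1,2], which is the augmented Lagrangian method with a fixed penalty, uses the subproblem

$$\min_x\ J(x)+\tfrac12\|Ax-f\|^2.\tag{2}$$

An *$\varepsilon$-solver* is any procedure that, given $f$, returns a point $x$ with

$$\operatorname{dist}\big(A^\top(f-Ax),\,\partial J(x)\big)\le\varepsilon.\tag{3}$$

This is the usual stationarity test. The solver may be discontinuous, random, or adversarial with knowledge of all earlier calls. Starting from $b^1=b$, inexact Bregman iteration performs

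$$x^k\leftarrow\text{output of the solver at }f=b^k,\qquad b^{k+1}\leftarrow b+(b^k-Ax^k).\tag{4}$$

Can a solver of fixed accuracy yield an arbitrarily accurate solution of (1)? Yin and Osher [3] showed, under assumptions that keep the iterates on the optimal face, that the error of (4) is the difference of the last two solver errors. In their experiment, four first-order solvers with tolerance $10^{-6}$ reached machine precision, while an interior-point solver stalled near $10^{-6}$. They called the first behavior *error cancellation*. Their heuristic explanation is that consecutive calls perform the same linear operations.

We show that no such property of the solver is needed if the outer loop is changed slightly. We keep a weighted average $z^k$ of the outputs and use the update

$$b^{k+1}\leftarrow b+(b^k-Ax^k)+\delta\,\frac{b-Az^k}{\|b-Az^k\|}.\tag{5}$$

The weights and a restart rule are given in Subsection 2.1. Our results are the following.

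* There is a tolerance, depending only on $J$ and $A$, below which $z^k$ converges linearly to the solution set, for every solver and every solvable right-hand side (Theorem 1). The parameters need not depend on $b$, although the rate does.
* Suppose that $\delta$ is small enough for the given $b$ and that enough ordinary steps are taken first. Then error $\eta$ is reached in $O\big(1+\log(1/\eta)/\log(1/\varepsilon)\big)$ calls as $\varepsilon,\eta\to0$ (Theorem 2). For basis pursuit with a unique solution, all constants are explicit (Theorem 3).
* With bounded inputs and fewer than $m$ calls, no deterministic black-box method has a better order of contraction. In the same range, no black-box post-processing of (4) guarantees an error below $\varepsilon k^{-3/2}$ after $k$ calls (Theorem 4).
* For non-polyhedral $J$ with a sharp minimum, every deterministic black-box method can fail at arbitrarily small tolerances (Theorem 5).

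### 1.1 Background

The classical convergence theory of inexact augmented Lagrangian methods uses summable errors [4] or relative error criteria [5]. Recent complexity results, such as [6], tie the tolerance to the target accuracy. With persistent errors, the known guarantees for proximal point and augmented Lagrangian methods give approximate solutions [7,8,9]. Methods that take one warm-started inner step converge exactly [10], but they prescribe the solver, and its error tends to zero. Nedić and Bertsekas [11] showed that subgradient methods tolerate small persistent noise at a sharp minimum. Their method chooses its primal points and projects exactly onto the feasible set. Here the solver chooses the primal points, and it can keep all of them infeasible.

The closest work in aim is iterative refinement for linear programming [12,13], which also obtains arbitrary accuracy from an oracle of limited precision. It shifts and rescales the costs, bounds and right-hand side at each round, and the resulting growth can be an obstacle [14]. Increasing the penalty in (2) likewise changes the problem that the solver must handle. Our solver always sees the same $J$, $A$ and penalty, with inputs from a bounded set, and the outer loop never accesses $J$. We know of no earlier result giving linear convergence to an exact solution in this setting.

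The idea behind (5) comes from analog-to-digital conversion. An error equal to a difference of consecutive bounded terms is the signature of first-order $\Sigma\Delta$ modulation [15]. Beta encoders [16,17] amplify the state of such a loop and decode with geometric weights, which gives exponential accuracy from an imprecise quantizer. We treat the solver as the quantizer. Querying in the direction of the residual of a convex combination also recalls von Neumann's algorithm [18].

The difficulty here is stability. The amplified loop is unstable along the set of Lagrange multipliers, which is typically high-dimensional in sparse optimization. Moreover, the solver's errors may be much larger than the nonzero entries of the solution. We handle the first problem by showing that restarts move the multiplier toward the relative interior of its optimal set. For the second we adapt a known robustness property of polyhedral dynamics [19,20].

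### 1.2 Organization

Subsection 2.1 defines the iteration, Subsection 2.2 gives an example, and Subsection 2.3 collects known tools. Convergence and its rate are proved in Subsection 2.4. Subsection 2.5 treats basis pursuit, and Subsection 2.6 contains the lower bounds. Section 3 concludes.

## 2 Main Results

### 2.1 Notation

Unmarked norms are Euclidean, and $P_V$ is the orthogonal projection onto a subspace $V$. The solution set of (1) is $X^*=X^*(b)$, and we call $b$ *solvable* if it is nonempty. Throughout, $\varepsilon>0$ and the outer loop is computed exactly.

The method has a radius $\theta>0$, gains $\delta_1,\delta_2,\ldots\in(0,\theta]$, and a number $K\ge0$ of initial steps of (4). The iterations $k>K$ are grouped into *cycles*.

**Algorithm 1.** Iteration $k>K$, belonging to the $\ell$th cycle, consists of the following steps.

1. Obtain $x^k$ from the solver at $f=b^k$.
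2. If $k$ is the first iteration of its cycle, set $T_k=1$ and $z^k=x^k$. Otherwise set
$$T_k=T_{k-1}+1+\frac{\delta_\ell}{\|b-Az^{k-1}\|},\qquad z^k=z^{k-1}+\frac{x^k-z^{k-1}}{T_k}.$$
3. If $T_k\|b-Az^k\|\le\theta$, call the iteration *accepted*. In this case stop if $Az^k=b$, and otherwise define $b^{k+1}$ by (5) with $\delta=\delta_\ell$.
4. If $T_k\|b-Az^k\|>\theta$, *restart*: end the cycle and define $b^{k+1}$ by (4).

For the analysis, put
$$r^k=b-Ax^k,\qquad \lambda^k=b^k-Ax^k,\qquad\lambda^0=0.$$
Then

$$\lambda^k=\lambda^{k-1}+v^k+r^k,\qquad \operatorname{dist}(A^\top\lambda^k,\partial J(x^k))\le\varepsilon,\tag{6}$$

where $v^k$ is the extra term of (5) contained in $b^k$. It is zero for $k\le K$ and at the first iteration of each cycle.

The *anchor* of a cycle that begins at iteration $k_0+1$ is $a=\lambda^{k_0}$. Within that cycle we write $u^k=\lambda^k-a$.

*Remark 1* Other notions of accuracy reduce to (3) by one proximal gradient step. Given any $\bar x$ and $0<\tau\le\|A\|^{-2}$, let $x=\operatorname{prox}_{\tau J}(\bar x-\tau A^\top(A\bar x-f))$. Then
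$$A^\top(f-Ax)+(\tau^{-1}I-A^\top A)(\bar x-x)\in\partial J(x),$$
so (3) holds with $\varepsilon=\|\bar x-x\|/\tau$. If $\bar x$ is within distance $w$ of a minimizer of (2), which is the error model of [3], this is at most $2w/\tau$. If $\bar x$ has objective gap $\Delta$, it is at most $\sqrt{2\Delta/\tau}$. Thus, for $\ell_1$ minimization, our results cover an interior-point solver followed by one shrinkage step.

### 2.2 A Motivating Example

Let $J(x)=\|x\|_1$, $A=(1,\tfrac12)$ and $b=\pi$, so that $x^*=(\pi,0)$. For $f>1$ the solution of (2) is $(f-1,0)$. Let the solver round it to one decimal place, which satisfies (3) with $\varepsilon=0.05$. Every output is then more than $0.04$ away from $x^*$.

Run Algorithm 1 with $K=0$ and $\theta=\delta_\ell=\frac12$. The first iteration returns $2.1$ and causes a restart. The second cycle begins as follows.

| $k$ | 2 | 3 | 4 | 5 | 6 | 7 |
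|---|---|---|---|---|---|---|
| $x^k_1$ | 3.2 | 2.6 | 2.7 | 2.6 | 2.6 | 3.7 |
| error of $z^k$ | 5.8e-2 | 1.6e-3 | 2.3e-4 | 1.4e-5 | 2.0e-7 | 2.0e-8 |

The later outputs miss $x^*$ on purpose. Each is a magnified correction to the average and enters with a small weight, which also scales down its rounding error.

### 2.3 Related Existing Results

We use four standard facts.

**(F1)** A proper polyhedral function has finitely many distinct subdifferentials, each a polyhedron, and its conjugate is polyhedral. Linear images of polyhedra are polyhedra [21].

**(F2)** The distance to the solution set of a consistent system of linear equations and inequalities is at most a constant times the violation of the system [22].

**(F3)** There is $H=H(J,A)$ such that $\operatorname{dist}(z,X^*(b))\le H\|b'-b\|$ whenever $z\in X^*(b')$ and $b$ is solvable. This is the Lipschitz dependence of the solution set of a linear program on its right-hand side [23].

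**(F4)** For solvable $b$, the dual function $g(q)=J^*(A^\top q)-\langle b,q\rangle$ has the nonempty set of minimizers
$$\Lambda^*=\{q:A^\top q\in\partial J(x^*)\},$$
where $x^*\in X^*$ is arbitrary. By (F2), there is $\gamma=\gamma(b)>0$ with

$$g(q)-\min g\ge\gamma\operatorname{dist}(q,\Lambda^*)\quad\text{for all }q.\tag{7}$$

We also note that $A^\top q\in\partial J(x)$ implies both $Ax-b\in\partial g(q)$ and $x\in X^*(Ax)$.

The next three lemmas are essentially known. We prove them in the forms that we need.

**Lemma 1** *There are constants $\alpha,\rho_0,D_0>0$ and $\kappa\ge1$, depending only on $J$ and $A$, with the following properties.*

1. *If $0\le t\le\alpha$ and $\operatorname{dist}(A^\top\lambda,\partial J(x))\le t$ for all $x$ in a nonempty set $Y$, then there is $q$ with $\|q-\lambda\|\le\kappa t$ and $A^\top q\in\partial J(x)$ for all $x\in Y$.*
2. *Let $b$ be solvable and $V=\operatorname{span}(\Lambda^*-\Lambda^*)$. For every $q\in\Lambda^*$ and $0<t\le\rho_0$, there is $\lambda^\circ$ with $\|\lambda^\circ-q\|\le D_0t$ such that $\lambda^\circ+v\in\Lambda^*$ for all $v\in V$ with $\|v\|\le t$.*

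*Proof* For part 1, let $Q_1,\ldots,Q_s$ be the distinct sets $\partial J(x)$, $x\in Y$. Consider the system $p_i\in Q_i$, $A^\top q=p_i$ in the unknowns $(q,p_1,\ldots,p_s)$. If it is inconsistent, the polyhedron
$$\{(A^\top q-p_i)_{i\le s}:q\in\mathbb R^m,\ p_i\in Q_i\}$$
has positive distance from the origin, so the hypothesis fails for small $t$. If it is consistent, apply (F2) at the point formed by $\lambda$ and the projections of $A^\top\lambda$ onto the $Q_i$. By (F1), only finitely many systems occur.

For part 2, write $\Lambda^*$ as the sum of a polytope $Q$ and its recession cone. Choose $p\in\Lambda^*$ and $\rho_1>0$ so that $\Lambda^*$ contains the ball of radius $\rho_1$ about $p$ in $p+V$. Write $q=q_1+d$ with $q_1\in Q$ and $d$ a recession direction. Then $\Lambda^*$ contains the corresponding ball about $p+d$. By convexity, for $t\le\rho_1$ the point $\lambda^\circ=q+(t/\rho_1)(p-q_1)$ has the required ball around it, and $\|p-q_1\|$ is bounded over $Q$. By (F1) and (F4), only finitely many sets $\Lambda^*$ occur as $b$ varies. □

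**Lemma 2** *There is a finite family $\mathcal P$ of orthogonal projections, depending only on $J$ and $A$, such that for every solvable $b$ and all $\zeta,\zeta'$, the map $G=\operatorname{prox}_g$ satisfies*
$$G(\zeta)-G(\zeta')=M(\zeta-\zeta')\quad\text{for some }M\in\operatorname{conv}\mathcal P.$$

*Proof* Let $g_0(q)=J^*(A^\top q)$. Since $G(\zeta)=\operatorname{prox}_{g_0}(\zeta+b)$, it suffices to treat $g_0$. For each of its finitely many nonempty subdifferentials $Q$, let
$$C_Q=\{q:Q\subset\partial g_0(q)\}=\bigcap_{y\in Q}\partial g_0^*(y).$$
The polyhedra $C_Q+Q$ cover $\mathbb R^m$, and $\operatorname{prox}_{g_0}(q+y)=q$ for $q\in C_Q$, $y\in Q$.

For $q,q'\in C_Q$ and $y,y'\in Q$, monotonicity applied to both pairings gives $\langle q-q',y-y'\rangle=0$. Hence the proximal map is affine on $C_Q+Q$, with linear part the orthogonal projection onto $\operatorname{span}(C_Q-C_Q)$. Cut the segment $[\zeta',\zeta]$ into finitely many pieces, each lying in one of these polyhedra, and add the increments. □

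For products of projections, the next lemma can be found in Güntürk and Thao [24]. See also Meshulam [25].

**Lemma 3** *For every finite family $\mathcal P$ of orthogonal projections of $\mathbb R^m$ there is $\Gamma\ge1$ such that $\sum_j\|\xi_j-\xi_{j-1}\|\le\Gamma\|\xi_0\|$ whenever $\xi_j=M_j\xi_{j-1}$ with $M_j\in\operatorname{conv}\mathcal P$.*

*Proof* First let all $M_j\in\mathcal P$. We show by induction on $|\mathcal P|$ that a finite run from $\xi$ to $\xi'$ has length at most $\Gamma(\|\xi\|^2-\|\xi'\|^2)^{1/2}$. For one projection, take $\Gamma=1$.

Let $\Gamma'$ work for all proper subfamilies, and put $B=\Gamma'+1$. The component in the intersection $E$ of the ranges never changes, so we may assume that the run lies in $E^\perp$. There is $c\in(0,1]$ with $\max_{P\in\mathcal P}\|\xi-P\xi\|\ge c\|\xi\|$ on $E^\perp$.

Divide the run into consecutive shortest blocks that use every member of $\mathcal P$, followed possibly by an incomplete block. A block from $\xi$ to $\xi'$ has length at most $B(\|\xi\|^2-\|\xi'\|^2)^{1/2}$, by the induction hypothesis applied to all but its last step. A complete block visits every range, so its length is at least $c\|\xi\|$. It therefore reduces the norm by at least the factor $\beta=(1-c^2/B^2)^{1/2}<1$.

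The total length is thus at most $B\|\xi_0\|/(1-\beta)$. If there is a complete block, $\|\xi_0\|$ is at most $B/c$ times the square root of the total decrease in squared norm. If there is none, $\Gamma'$ applies directly. This completes the induction.

In general, write $M_j=\mathbb EP_j$ with independent random $P_j\in\mathcal P$. Then $\xi_j-\xi_{j-1}=\mathbb E[(P_j-I)P_{j-1}\cdots P_1\xi_0]$, and Jensen's inequality gives the claim. □

### 2.4 Error Cancellation for Every Solver

Let $\Gamma$ be the constant of Lemma 3 for the family of Lemma 2. Define $D_1=7D_0+1$ and
$$\theta_0=\min\Big\{\frac{\alpha}{1+\|A\|},\frac{\rho_0}{7}\Big\},\qquad C=\max\Big\{8\Gamma\kappa^2(1+\|A\|),\ \big(\tfrac12D_1^2+1\big)(D_1+2)\Big\}.$$
These constants depend only on $J$ and $A$.

**Assumption 1** *The tolerance and the radius satisfy $C\varepsilon\le\theta\le\theta_0$.*

We first show that a long cycle produces an accurate solution.

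**Lemma 4** *In a cycle with gain $\delta$, we have $u^k=T_k(b-Az^k)$. At its first iteration $u^k=r^k$, and at the later ones*

$$u^k=\Big(1+\frac{\delta}{\|u^{k-1}\|}\Big)u^{k-1}+r^k,\qquad T_k=\Big(1+\frac{\delta}{\|u^{k-1}\|}\Big)T_{k-1}+1.\tag{8}$$

*If Assumption 1 holds and $b$ is solvable, every accepted iteration satisfies*

$$\operatorname{dist}(z^k,X^*)\le H\|b-Az^k\|\le H\theta/T_k.\tag{9}$$

*Proof* At the first iteration, $v^k=0$ and $T_k=1$, so $u^k=r^k=T_k(b-Az^k)$. Later, $T_kz^k=(T_k-1)z^{k-1}+x^k$. By induction and (6),
$$T_k(b-Az^k)=(T_k-1)(b-Az^{k-1})+r^k=u^{k-1}+v^k+r^k=u^k.$$
Since $v^k=\delta u^{k-1}/\|u^{k-1}\|$ and $\|b-Az^{k-1}\|=\|u^{k-1}\|/T_{k-1}$, we obtain (8).

If $k$ is accepted, then $\|\lambda^j-a\|\le\theta$ for all $j\le k$ in its cycle. Hence
$$\operatorname{dist}(A^\top a,\partial J(x^j))\le\varepsilon+\|A\|\theta\le\alpha.$$
By Lemma 1, these $x^j$ have a common subgradient $A^\top q$. The set of points with this subgradient is convex, so it contains $z^k$. Therefore $z^k\in X^*(Az^k)$, and (F3) gives (9). □

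It remains to show that the restarts stop. The next lemma keeps the multipliers within $O(\varepsilon)$ of $\Lambda^*$, even if $\varepsilon$ is much larger than $\gamma$. The comparison in its proof is a discrete counterpart of the results in [19,20].

**Lemma 5** *Let $b$ be solvable, $\varepsilon\le\alpha$ and $\omega=\Gamma\kappa\varepsilon$. Suppose that (6) holds with $\|v^k\|\le\gamma/2$ for all $k>k_1$. Then, for all $k\ge k_1+2\operatorname{dist}(\lambda^{k_1},\Lambda^*)/\gamma$,*

$$\operatorname{dist}(\lambda^k,\Lambda^*)\le\omega,\qquad\|\lambda^{k+1}-\lambda^k\|\le2\omega+\|v^{k+1}\|.\tag{10}$$

*Proof* By Lemma 1 there is $n^k$ with $\|n^k\|\le\kappa\varepsilon$ and $-r^k\in\partial g(\lambda^k+n^k)$. By (6), this means

$$\lambda^k=G(\lambda^{k-1}+v^k+n^k)-n^k.\tag{11}$$

Define $\hat\lambda^{k_1}=\lambda^{k_1}$ and $\hat\lambda^k=G(\hat\lambda^{k-1}+v^k)$, using the same vectors $v^k$. By Lemma 2, the difference $d^k=\lambda^k-\hat\lambda^k$ obeys
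$$d^k=M_kd^{k-1}-(I-M_k)n^k,\qquad M_k\in\operatorname{conv}\mathcal P.$$
The $M_k$ are symmetric. For a unit vector $\xi$, Lemma 3 applied to $\xi,\ M_k\xi,\ M_{k-1}M_k\xi,\ldots$ gives
$$|\langle\xi,d^k\rangle|\le\kappa\varepsilon\sum_{j=k_1+1}^k\|(I-M_j)M_{j+1}\cdots M_k\xi\|\le\omega.$$
Thus $\|d^k\|\le\omega$.

Next suppose that $q=G(\zeta)\notin\Lambda^*$. Let $q^*$ be its projection onto $\Lambda^*$, and let $\nu=(q-q^*)/\|q-q^*\|$. Since $\zeta-q\in\partial g(q)$, inequality (7) gives $\langle\zeta-q,\nu\rangle\ge\gamma$. Hence
$$\operatorname{dist}(\zeta,\Lambda^*)\ge\langle\zeta-q^*,\nu\rangle\ge\gamma+\operatorname{dist}(q,\Lambda^*).$$
It follows that $\operatorname{dist}(\hat\lambda^k,\Lambda^*)\le\max\{0,\operatorname{dist}(\hat\lambda^{k-1},\Lambda^*)-\gamma/2\}$. So $\hat\lambda^k\in\Lambda^*$ in the stated range of $k$, which proves the first bound.

For the second, let $q^*=G(q^*)$ be the projection of $\lambda^k$ onto $\Lambda^*$. By (11) and Lemma 2,
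$$\lambda^{k+1}-\lambda^k=Mv^{k+1}-(I-M)(\lambda^k-q^*+n^{k+1})$$
for some $M$ with $0\preceq M\preceq I$. Taking norms completes the proof. □

The following lemma is the central step. Its third hypothesis says that, along the multiplier set, each residual points toward a fixed interior point $\lambda^\circ$. Amplification preserves this property, so every restart brings the anchor closer to $\lambda^\circ$.

**Lemma 6** *Let $V$ be a subspace, $W=V^\perp$, $\lambda^\circ\in\mathbb R^m$, $0<\omega\le\theta/8$ and $\rho\ge6\theta$. Call a cycle regular if its anchor satisfies $\|P_W(a-\lambda^\circ)\|\le\omega$ and each of its iterations satisfies*

$$\|P_W(\lambda^k-\lambda^\circ)\|\le\omega,\qquad\|\lambda^k-\lambda^{k-1}\|\le2\theta,\qquad\langle\lambda^\circ-\lambda^k,P_Vr^k\rangle\ge\rho\|P_Vr^k\|.\tag{12}$$

*Consider a regular cycle with anchor $a$ and gain $\delta$. Let $D\ge\|P_V(a-\lambda^\circ)\|$, and put*
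$$\beta=1+\frac{\delta}{4\omega},\qquad N_0=\frac{4D\theta}{\rho\delta},\qquad L=\frac{3D^2}{\rho\theta}.$$

1. *If the cycle ends in a restart, the next anchor $a'$ satisfies*
$$\|P_V(a'-\lambda^\circ)\|^2\le\|P_V(a-\lambda^\circ)\|^2-\rho\theta/3.$$
2. *If $k$ is the $j$th iteration of the cycle and is accepted, then $\|b-Az^k\|\le\theta\beta^{-(j-1-N_0)}$.*
3. *If all later cycles are also regular, at most $L$ restarts occur from this cycle on. If they also have gain $\delta$, then for $0<\eta\le\theta$ an accepted iteration with $\|b-Az^k\|\le\eta$ occurs within*
$$(L+1)\Big(2+N_0+\frac{\log(\theta/\eta)}{\log\beta}\Big)$$
*iterations of the start of this cycle.*

*Proof* Every iteration of a cycle, except possibly the last, is accepted. So (12) gives $\|u^k\|\le3\theta$ and $\|P_Wu^k\|\le2\omega$ throughout the cycle. Define the linear functional $\psi(u)=\langle\lambda^\circ-a,P_Vu\rangle$. By (12),
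$$\psi(r^k)\ge(\rho-3\theta)\|P_Vr^k\|\ge0.$$
By (8), $u^k$ is a positive combination of the residuals of the cycle. Therefore

$$\psi(u^k)\ge(\rho-3\theta)\|P_Vu^k\|\ge\tfrac\rho2\|P_Vu^k\|.\tag{13}$$

For part 1, we have $a'=a+u$ with $\theta<\|u\|\le3\theta$, so $\|P_Vu\|\ge\theta-2\omega\ge3\theta/4$. The decrease in squared distance is
$$2\psi(u)-\|P_Vu\|^2\ge(2\rho-9\theta)\|P_Vu\|\ge\tfrac38\rho\theta.$$

For part 2, (8) and (13) give
$$\psi(u^i)-\psi(u^{i-1})\ge\delta\,\psi(u^{i-1})/\|u^{i-1}\|\ge0$$
at each iteration $i$ of the cycle after the first. If $\|u^{i-1}\|>4\omega$, then $\|P_Vu^{i-1}\|\ge\|u^{i-1}\|/2$, and this increment is at least $\rho\delta/4$. At accepted iterations, $0\le\psi(u^i)\le D\theta$. Hence at most $N_0$ of the $j-1$ steps leading to $k$ have $\|u^{i-1}\|>4\omega$. At each of the others, $T_i\ge\beta T_{i-1}$ by (8). Since $T_i$ always increases, $T_k\ge\beta^{j-1-N_0}$, and part 2 follows.

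For part 3, part 1 bounds the number of restarts and shows that the same $D$ serves for all later anchors. Let $N=\lceil1+N_0+\log(\theta/\eta)/\log\beta\rceil$. Within its first $N$ iterations, each cycle either restarts or, by part 2, reaches an accepted iteration with residual at most $\eta$. □

**Lemma 7** *Let Assumption 1 hold, let $b$ be solvable, and put $\omega=\Gamma\kappa\varepsilon$. Suppose that a cycle has anchor $a=\lambda^{k_0}$ and that (10) holds for all $k\ge k_0$. Then there are $V$ and $\lambda^\circ$ for which this cycle and all later ones are regular with $\rho=6\theta$, and $\|P_V(a-\lambda^\circ)\|\le D_1\theta$.*

*Proof* Assumption 1 gives $\varepsilon\le\omega\le\theta/8$. It also shows that $t=\varepsilon+\|A\|\omega$ satisfies $t\le\alpha$ and $\kappa t\le\theta$.

Let $V=\operatorname{span}(\Lambda^*-\Lambda^*)$. Apply part 2 of Lemma 1, with radius $7\theta$, to the projection of $a$ onto $\Lambda^*$. This gives $\lambda^\circ$ with $\|a-\lambda^\circ\|\le\omega+7D_0\theta\le D_1\theta$. Since $\Lambda^*\subset\lambda^\circ+V$, the condition on the anchors and the first two conditions in (12) follow from (10).

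For the third, fix $k>k_0$ and $x^*\in X^*$. The vector $A^\top\lambda^k$ is within $t$ of both $\partial J(x^k)$ and $\partial J(x^*)$. By part 1 of Lemma 1, there is $q\in\Lambda^*$ with $\|q-\lambda^k\|\le\theta$ and $-r^k\in\partial g(q)$. As $g$ is constant on $\Lambda^*$,
$$\langle P_Vr^k,q'-q\rangle=\langle r^k,q'-q\rangle\ge0\quad\text{for all }q'\in\Lambda^*.$$
If $P_Vr^k\ne0$, take $q'=\lambda^\circ-7\theta P_Vr^k/\|P_Vr^k\|$ to get $\langle\lambda^\circ-q,P_Vr^k\rangle\ge7\theta\|P_Vr^k\|$. Replacing $q$ by $\lambda^k$ loses at most $\theta\|P_Vr^k\|$. □

**Theorem 1 (Error cancellation for every solver)** *Let $J$ be polyhedral and let Assumption 1 hold. Run Algorithm 1 with any $K\ge0$ and any gains $\delta_\ell\in(0,\theta]$ tending to zero, for example $\delta_\ell=\theta/\ell$. For every solvable $b$ and every $\varepsilon$-solver, there are finitely many restarts. Either the algorithm stops at a point of $X^*$, or its last cycle, with index $\ell$ and anchor $\lambda^{k_0}$, satisfies*
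$$\operatorname{dist}(z^k,X^*)\le H\theta\Big(1+\frac{\delta_\ell}{\theta}\Big)^{-(k-k_0-1)},\qquad\|b^k-b-\lambda^{k_0}\|\le2\theta$$
*for all $k>k_0$.*

*Proof* Suppose that there are infinitely many restarts. Then eventually $\|v^k\|\le\gamma/2$, so (10) holds for all large $k$ by Lemma 5. By Lemma 7, all cycles from some point on are regular. This contradicts part 3 of Lemma 6.

If the algorithm stops, then $z^k\in X^*$ by (9). Otherwise every iteration of the last cycle is accepted. Then (8) gives $T_k\ge(1+\delta_\ell/\theta)^{k-k_0-1}$, and (9) gives the first bound. The second follows from $b^k=b+\lambda^{k-1}+v^k$. □

**Theorem 2 (Rate)** *Let $J$ be polyhedral, let Assumption 1 hold, and let $b$ be solvable. Run Algorithm 1 with a constant gain $0<\delta\le\min\{\theta,\gamma/2\}$ and with $K\ge2\operatorname{dist}(0,\Lambda^*)/\gamma$. For every $\varepsilon$-solver there are at most $C$ restarts. For $0<\eta\le\theta$, an accepted iteration with $\|b-Az^k\|\le\eta$, and hence $\operatorname{dist}(z^k,X^*)\le H\eta$, occurs for some*

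$$k\le K+C\left(\frac\theta\delta+\frac{\log(\theta/\eta)}{\log\big(1+\delta/(C\varepsilon)\big)}\right).\tag{14}$$

*Unless the algorithm stops at a solution, $\operatorname{dist}(z^k,X^*)=O\big((1+\delta/(C\varepsilon))^{-k}\big)$ as $k\to\infty$.*

*Proof* Lemma 5 with $k_1=0$ gives (10) for $k\ge K$. By Lemma 7, all cycles are regular with $\rho=6\theta$ and $D=D_1\theta$. In Lemma 6 we then have
$$L=D_1^2/2,\qquad N_0\le D_1\theta/\delta,\qquad\beta\ge1+\delta/(C\varepsilon).$$
Part 3 of that lemma, together with $\theta/\delta\ge1$ and the definition of $C$, bounds the restarts and gives (14). Part 2, applied to the last cycle, and (9) give the final statement. □

*Remark 2* The threshold $\varepsilon\le\theta_0/C$ does not depend on $b$. In $\ell_1$ minimization, the solution may therefore have nonzero entries far below the tolerance, and the supports of the outputs need never settle. Such entries affect the speed through $\gamma$, as they do for exact Bregman iteration, but they do not affect the limit.

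### 2.5 Explicit Constants for Basis Pursuit

The constants above are of Hoffman type and may be poor. For a fixed basis pursuit problem, they can be replaced by the usual quantities of sparse recovery.

Let $J=\mu\|\cdot\|_1$, and let the columns $A_i$ have norm at most one. Let $b=Ax^*$, where $x^*\ne0$ has support $S$.

**Assumption 2** *There are $\sigma,\chi\in(0,1]$ and $y^\circ\in\mathbb R^m$ such that $\|A_Sh\|\ge\sigma\|h\|$ for all $h$, $A_S^\top y^\circ=\operatorname{sign}(x^*_S)$, and $|A_i^\top y^\circ|\le1-\chi$ for $i\notin S$.*

This assumption holds exactly when $x^*$ is the unique solution of (1) [26]. It implies $\|y^\circ\|\ge1$.

**Theorem 3** *Under Assumption 2, put $H_1=7\|y^\circ\|/(\sigma\chi)$ and suppose that*
$$\theta\le\frac{\mu\chi}{12},\qquad H_1\theta<\min_{i\in S}|x_i^*|,\qquad\varepsilon\le\frac{\theta}{4H_1}.$$
*Run Algorithm 1 with gain $\theta/2$, taking for $K$ the first index at which (4) gives $\|r^K\|\le\theta$. For every $\varepsilon$-solver, $K\le1+2\mu^2\|y^\circ\|^2/\theta^2$, and every accepted iteration satisfies $\|z^k-x^*\|\le H_1\|b-Az^k\|$. For $0<\eta\le\theta$, an accepted iteration with $\|b-Az^k\|\le\eta$ occurs for some*
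$$k\le K+\Big(1+\frac{24\mu\|y^\circ\|^2}{\chi\theta}\Big)\Big(2+\frac{32\|y^\circ\|}{\chi}+\frac{\log(\theta/\eta)}{\log(1+\sigma\theta/(8\varepsilon))}\Big).$$

*Proof* Put
$$\lambda^\circ=\mu y^\circ,\quad R=\|\lambda^\circ\|,\quad W=\operatorname{Range}(A_S),\quad V=W^\perp,\quad\omega=\varepsilon/\sigma,\quad\rho=\mu\chi/2.$$
Then $\varepsilon\le\omega\le\theta/8$ and $\rho\ge6\theta$. Choose $p^k\in\partial J(x^k)$ with $\|p^k-A^\top\lambda^k\|\le\varepsilon$. We will show that all cycles are regular.

*Step 1: estimates for one call.* Let $h=x^k-x^*$, so that $Ah=-r^k$. The bounds on $A_S$ and on the columns give

$$\sigma\|h\|\le\|r^k\|+2\|h_{S^c}\|_1.\tag{15}$$

Comparing subgradients coordinate by coordinate gives
$$\mu\chi\|h_{S^c}\|_1\le\langle p^k-A^\top\lambda^\circ,h\rangle\le\langle\lambda^\circ-\lambda^k,r^k\rangle+\varepsilon\|h\|.$$
Using (15) and $2\omega\le\rho$, we obtain

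$$\rho\|h_{S^c}\|_1\le\langle\lambda^\circ-\lambda^k,r^k\rangle+\omega\|r^k\|.\tag{16}$$

Since $3\theta+\omega\le\mu\chi/3$, inequalities (15) and (16) imply

$$\|\lambda^k-\lambda^\circ\|\le R+3\theta\quad\Longrightarrow\quad\|x^k-x^*\|\le H_1\|r^k\|.\tag{17}$$

Expanding $\|\lambda^k-r^k-\lambda^\circ\|^2$ and using (6) and (16) gives

$$\|\lambda^k-\lambda^\circ\|^2\le\|\lambda^{k-1}+v^k-\lambda^\circ\|^2-\|r^k\|^2+2\omega\|r^k\|.\tag{18}$$

In particular, $\|\lambda^k-\lambda^\circ\|\le\|\lambda^{k-1}+v^k-\lambda^\circ\|+\omega$.

Finally, let $\lambda$ satisfy $\|\lambda-\lambda^k\|\le\theta$ and $\|P_W(\lambda-\lambda^\circ)\|\le\omega$. We have $P_Vr^k=-P_VA_{S^c}x^k_{S^c}$, and $p_i^k=\mu\operatorname{sign}(x_i^k)$ whenever $x_i^k\neq0$. Hence

$$\langle\lambda^\circ-\lambda,P_Vr^k\rangle\ge(\mu\chi-\theta-\varepsilon-\omega)\|x^k_{S^c}\|_1\ge\rho\|x^k_{S^c}\|_1\ge\rho\|P_Vr^k\|.\tag{19}$$

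*Step 2: the initial steps.* While $\|r^k\|>\theta$, each step of (4) reduces $\|\lambda^k-\lambda^\circ\|^2$ by at least $3\theta^2/4$, by (18). This proves the bound on $K$ and gives $\|\lambda^K-\lambda^\circ\|\le R+\omega$. By (17), $\|x^K-x^*\|\le H_1\theta$.

*Step 3: induction.* Whenever $\|x^k-x^*\|\le H_1\theta$, the signs of $x^k$ and $x^*$ agree on $S$. Then $p^k\in\partial J(x^*)$ and $\|A_S^\top(\lambda^k-\lambda^\circ)\|\le\varepsilon$. This gives the first condition in (12), and (19) with $\lambda=\lambda^k$ gives the third. So it suffices to prove, for $k>K$, that

$$\|x^k-x^*\|\le H_1\theta,\qquad\|\lambda^k-\lambda^{k-1}\|\le2\theta.\tag{20}$$

Assume (20) at all indices strictly between $K$ and $k$. The cycles completed before $k$ are then regular. By part 1 of Lemma 6, the current anchor satisfies $\|P_V(a-\lambda^\circ)\|\le R+\omega$, and hence $\|a-\lambda^\circ\|\le R+2\omega$. As $\|\lambda^{k-1}-a\|\le\theta$ and $\|v^k\|\le\theta/2$, inequality (18) shows that the premise of (17) holds.

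Since $p^{k-1}\in\partial J(x^*)$, monotonicity gives
$$0\le\langle p^k-p^{k-1},x^k-x^*\rangle\le-\langle v^k+r^k,r^k\rangle+2\varepsilon H_1\|r^k\|.$$
Thus $\|r^k\|\le\theta/2+2\varepsilon H_1\le\theta$, and (20) follows from (17) and (6).

*Step 4: conclusion.* Part 3 of Lemma 6 with $D=2R$ gives the iteration bound. At an accepted iteration $k$, apply (19) with $\lambda=a$ to each output of the cycle so far, and average with the weights of $z^k$. This gives
$$\rho\|z^k_{S^c}\|_1\le(R+\omega)\|b-Az^k\|.$$
Inequality (15) also holds for $h=z^k-x^*$, with $b-Az^k$ in place of $r^k$. Together they yield $\|z^k-x^*\|\le H_1\|b-Az^k\|$. □

### 2.6 Limits of Error Cancellation

A *black-box method* is a deterministic algorithm that knows $A$, $b$ and $\varepsilon$, and learns about $J$ only by calling an $\varepsilon$-solver. Its inputs and its estimates of the solution may be arbitrary functions of the earlier answers.

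Write $x=(y,t)\in\mathbb R^m\times\mathbb R$, and let $Ax=y$ and $b=0$. Consider the polyhedral functions

$$J(y,t)=|t-\langle c,y\rangle-c_0|,\qquad\|c\|\le1,\quad|c_0|\le1.\tag{21}$$

The unique solution of (1) is $x^*=(0,c_0)$. Worst-case errors below are taken over this family and over all $\varepsilon$-solvers.

**Theorem 4 (Optimality)** *Let $0<\varepsilon<1$, $R\ge3\varepsilon$ and $1\le k<m$.*

1. *After $k$ calls with inputs of norm at most $R$, every black-box method has worst-case error at least $\frac\varepsilon2(2+R/\varepsilon)^{1-k}$.*
2. *Algorithm 1 with $K=0$ and $\theta=\delta_\ell=R/2$ uses inputs of norm at most $R$ and has worst-case error at most $2\varepsilon(1+R/(3\varepsilon))^{1-k}$.*
3. *Every black-box method whose inputs are those of (4) has worst-case error at least $\varepsilon k^{-3/2}$ after $k$ calls.*

*Proof* Suppose that the answers to the inputs $f^j$ are $(y^j,0)$ with $\|y^j-f^j\|\le\varepsilon$. Suppose also that a vector $d$ satisfies $\langle d,y^j\rangle=1$ for all $j\le k$. For $0<\eta\le\min\{1,1/\|d\|\}$, both functions
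$$J_\pm(y,t)=|t\pm\eta(\langle d,y\rangle-1)|$$
belong to (21) and vanish at every answer. The answers therefore satisfy (3) for both. The two solutions are $(0,\pm\eta)$, so the method has error at least $\eta$ on one of them.

For part 1, answer with $y^j=f^j+\varepsilon\xi^j$, where $\xi^j$ is a unit vector orthogonal to $f^j,y^1,\ldots,y^{j-1}$. Then $\|y^j\|\le B:=R+\varepsilon$. Define $d^0=0$ and
$$d^j=d^{j-1}+\varepsilon^{-1}(1-\langle d^{j-1},y^j\rangle)\,\xi^j.$$
Then $\langle d^j,y^i\rangle=1$ for $i\le j$, and
$$1+B\|d^j\|\le(1+B/\varepsilon)(1+B\|d^{j-1}\|).$$
We may thus take $d=d^k$ and $\eta=B(1+B/\varepsilon)^{-k}$, which is at least the stated bound.

For part 2, every subgradient at a point off the hyperplane $t=\langle c,y\rangle+c_0$ has last coordinate $\pm1$. Since $\varepsilon<1$, all outputs lie on the hyperplane, and so do their averages. There (3) gives $\|\lambda^j+sc\|^2+s^2\le\varepsilon^2$ for some $s$, so $\|\lambda^j\|\le\sqrt2\,\varepsilon\le\theta$. The first anchor is zero, so there are no restarts, and the inputs have norm at most $R$. By (8), $T_k\ge(1+R/(3\varepsilon))^{k-1}$. Finally,
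$$\|z^k-x^*\|\le\sqrt2\,\|Az^k\|\le2\varepsilon/T_k.$$

For part 3, answer with $y^j=b^j+\varepsilon e_j$, where $e_j$ is the $j$th coordinate vector and $e_0=0$. Then (4) gives $y^j=\varepsilon(e_j-e_{j-1})$. Take $d=\varepsilon^{-1}\sum_{j\le k}je_j$, whose norm is at most $k^{3/2}/\varepsilon$. □

*Remark 3* The solver in part 1 keeps $\|Ax^j-b\|\ge\varepsilon$ whatever the inputs are, so the outputs must be combined. Part 3 shows that combining the outputs of (4) is not enough for the optimal rate: the inputs must change too.

For the last result let $m=1$, keep $A$ and $b$ as above, and consider
$$J_h(y,t)=|t-h(y)|+y^2,$$
where $h'$ is 2-Lipschitz. This function is convex, because it is the maximum of the convex functions $y^2\pm(t-h(y))$. The solution $x^*=(0,h(0))$ is sharp: $J_h(x)-J_h(x^*)=\|x-x^*\|$ for every feasible $x$.

**Theorem 5 (Sharpness is not enough)** *For every black-box method there is a function $J_h$ with the following property. For each integer $N\ge1$, some solver of tolerance $\varepsilon=1/N$ prevents the method's estimates from converging to $x^*$.*

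*Proof* Let $\varphi_i(y)=\max\{0,1-i^2y^2\}^2$. Choose $c_i>0$ decreasing so fast that $\sum_ic_i\operatorname{Lip}(\varphi_i')\le2$ and $c_i>\sum_{j>i}c_j$. For $s\in\{0,1\}^{\mathbb N}$, put $h_s=\sum_is_ic_i\varphi_i$. The values $h_s(0)$ are all distinct.

Given $f$, let the solver return $(y,h_s(y))$, where $y$ is the point nearest to $f/3$ with $|y|\ge\varepsilon/3$, taken positive in case of a tie. The vector $(2y,0)$ is a subgradient at this point, and $|f-3y|\le\varepsilon$. So (3) holds.

For $\varepsilon=1/N$, the answers depend only on $s_1,\ldots,s_{3N}$. The method thus produces only finitely many different sequences of estimates, and it converges to the correct solution for only finitely many $s$. The union of these sets over $N$ is countable. Any $s$ outside it proves the claim. □

## 3 Conclusions

For polyhedral problems, error cancellation can be enforced by the outer loop. Adding back the normalized residual of a weighted average turns any solver with a sufficiently small fixed tolerance into a linearly convergent method for the constrained problem. One tolerance serves all solvable right-hand sides. With suitable parameters, each call asymptotically gains a number of digits proportional to the number that the solver delivers, and this order is optimal in the black-box setting of Theorem 4.

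Two questions remain open. We do not know whether the dependence on $1/\gamma$ in (14) can be made logarithmic at a cost polynomial in the other constants. We also do not know what accuracy can be reached for specific non-polyhedral functions, such as the nuclear norm, whose known structure lies outside the scope of Theorem 5.
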